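# Negation in place of repeated variables: regular advanced elementary formal systems define the primitive words

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regular advanced elementary formal systems (AEFSs) of Lange, Grieser and Jantke are context free grammars with stratified negation. The head of a regular rule may not repeat a variable. We ask which repetitions such systems can describe nevertheless.

We show that a regular AEFS defines the set of primitive words, a language long conjectured not to be context free. In fact, this set is obtained from one-counter languages by Boolean operations and concatenation. More generally, the set of all $u^n$ with $u$ primitive and $n\in E$ is definable iff $E$ is ultimately periodic.

We then treat fractional powers and copying. For real $\alpha\ge 40$, the set of words of exponent at least $\alpha$ is definable iff $\alpha$ is rational. Moreover, if $L$ is any definable set of primitive words and $k\ge40$, then $\{u^k\mid u\in L\}$ is definable.

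**Keywords:** Formal language theory; Logic programming; Stratified negation; Primitive words; Pattern languages

## 1. Introduction and motivation

An elementary formal system (EFS) is a logic program whose terms are strings of letters and variables [15]. The *regular* EFSs use only unary predicates and repeat no variable in the head of a rule. They define exactly the context free languages (cf. [1]). Lange, Grieser and Jantke [9] added stratified negation and called the resulting programs advanced elementary formal systems (AEFSs). They placed the languages of regular AEFSs strictly between the context free and the context sensitive languages.

The first example of an AEFS in [9] defines the square-free words. It is not regular, because it contains the fact $q(xx)$. However, the words that are not squares form a context free language, so one further negation replaces this fact by regular rules. This suggests the question studied here: *to what extent can negation replace repeated variables?*

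The argument for squares depends on knowing the number of copies. The length of the word then determines which letters have to agree, and a counter can find a mismatch. It does not apply to the EFS in Fig. 1, where $p$ holds for all words $u^n$ with $n\ge2$.

> 1. $r(x,x)$.
> 2. $r(x,xy)\leftarrow r(x,y)$.
> 3. $p(xy)\leftarrow r(x,y)$.
>
> **Fig. 1.** A non-regular EFS for the proper powers.

The complement of this language is the set $Q$ of *primitive* words. Dömösi, Horváth and Ito [3] conjectured that $Q$ is not context free (cf. the monograph [4] and the survey [10]). It is known that $Q$ is neither unambiguous context free [14] nor linear, and that its complement is not context free (cf. [10]). On the positive side, $Q$ is deterministic context sensitive (cf. [10]) and is accepted by a two-way deterministic pushdown automaton [14].

We prove that a regular AEFS defines $Q$, with negation nested three deep (Theorem 1). In particular, $Q$ has a Boolean grammar in the sense of Okhotin [12]. We know of no earlier proof even of this weaker statement. We also determine for which sets of exponents the powers of primitive words are definable (Theorem 2).

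Two further uses of repeated variables need a different method. One occurs in facts such as $p((xy)^kx)$, where the last copy is incomplete. The other occurs in rules $p(x^k)\leftarrow q(x)$, where the copied word has to pass a test. For $k\ge40$, we show that negation replaces the former (Theorem 3 and Corollary 2). It also replaces the latter, if $q$ has been defined beforehand and holds only for primitive words (Theorem 4). We finish with two limitations (Theorem 5).

## 2. Regular advanced elementary formal systems

### 2.1. Preliminaries

Let $\Sigma$ be a finite alphabet containing two distinct letters $a$ and $b$, and let $\varepsilon$ be the empty word. A non-empty word is *primitive* if it is not a power of a shorter word. We write $Q$ for the set of primitive words and put $P=\Sigma^+\setminus Q$. Every non-empty word is a power of a unique primitive word. The words $xy$ and $yx$ are *conjugates*, and conjugates of primitive words are primitive.

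For a language $L$ and a set $E$ of positive integers, we let
$$L^{(E)}=\{u^n\mid u\in L,\ n\in E\},\qquad L^{(n)}=L^{(\{n\})}.$$

An integer $p\ge1$ is a *period* of $w$ if any two letters of $w$ at distance $p$ are equal. For $w\ne\varepsilon$, let $\operatorname{per}(w)$ be the least period of $w$, and let
$$\exp(w)=|w|/\operatorname{per}(w),\qquad e(w)=\lfloor\exp(w)\rfloor .$$
We call $\exp(w)$ the *exponent* of $w$. The prefix of $w$ of length $\operatorname{per}(w)$ is primitive. We call it the *base* of $w$.

We use two classical theorems.

* **Fine and Wilf [5].** A word with periods $p$ and $q$ and length at least $p+q-1$ has period $\gcd(p,q)$.
* **Lyndon and Schützenberger [11].** If $x^iy^j=z^k$ with $i,j,k\ge2$, then $x$, $y$ and $z$ are powers of a common word.

The following consequences of the first theorem are standard.

**Lemma 1.**
1. *Every period $p\le|w|/2$ of $w$ is a multiple of $\operatorname{per}(w)$.*
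2. *If $f$ is a factor of $w$ and $|f|\ge2\operatorname{per}(w)$, then $\operatorname{per}(f)=\operatorname{per}(w)$.*
3. *Let $u$ be primitive. If $f$ is a factor of a power of $u$ and $|f|\ge2|u|$, then $\operatorname{per}(f)=|u|$. In particular, $u^2$ does not occur in a word that has a period smaller than $|u|$.*

**Proof.** Assertion (1) is immediate from the theorem of Fine and Wilf.

For (2), let $p=\operatorname{per}(w)$ and $g=\operatorname{per}(f)\le p$. Any two positions of $w$ at distance $g$ can be shifted into $f$ by a common multiple of $p$. Hence $g$ is a period of $w$, and $g=p$.

For (3), let $n\ge2$. By (1), $\operatorname{per}(u^n)$ divides $|u|$. As $u$ is primitive, it equals $|u|$. Now apply (2). $\square$

Thus $w\in P$ iff $\exp(w)$ is an integer greater than 1.

### 2.2. Regular AEFSs and their languages

We restate the regular case of Definitions 4, 5 and 7 of [9].

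**Definition 1.** A *regular AEFS* is a finite set of rules of the following two forms:

* $p(\pi)\leftarrow q_1(x_1),\dots,q_n(x_n)$, where $n\ge0$ and $\pi$ is a non-empty string of letters and variables that contains each of the distinct variables $x_1,\dots,x_n$ once, and no other variable;
* $p(x)\leftarrow\text{not }q(x)$, which must be the only rule with head predicate $p$.

The predicates must be arranged in layers. No body predicate lies in a higher layer than the head of its rule, and a negated predicate lies in a strictly lower one.

Variables range over $\Sigma^+$. The layers are evaluated from the bottom up. Within a layer, the rules with negation are evaluated by complementation. The remaining predicates then receive the least languages closed under their rules. We call $L\subseteq\Sigma^*$ *definable* if $L\setminus\{\varepsilon\}$ is the language of a predicate in some regular AEFS. The auxiliary letters permitted in [9] make no difference here, since a regular rule inspects only factors of its argument.

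**Lemma 2.** *Every context free language is definable. The definable languages are closed under Boolean operations and concatenation.*

**Proof.** Apart from concatenation, this is contained in Theorems 5 and 6 of [9]. For concatenation, use the rule $p(xy)\leftarrow q_1(x),q_2(y)$. If one of the two languages contains $\varepsilon$, take the union with the other. $\square$

Our undefinability results rest on Parikh's theorem [13], which says that the letter counts of the words of a context free language form a semilinear set. We also use that semilinear sets are closed under Boolean operations [7] and projections. The one-letter case of the next lemma is the obstruction used in [9, Theorem 8].

**Lemma 3.** *Let $L$ be definable and let $a_1,\dots,a_r$ be letters, not necessarily distinct. Then $\{(n_1,\dots,n_r)\mid a_1^{n_1}\cdots a_r^{n_r}\in L\}$ is semilinear.*

**Proof.** Take distinct letters $d_1,\dots,d_r$ and let $h(d_i)=a_i$. Replacing every rule by all rules that $h$ maps to it yields a regular AEFS for $h^{-1}(L)$. We may therefore assume that the $a_i$ are distinct.

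Let $D=a_1^*\cdots a_r^*$. We show, in the order of evaluation, that the language of every predicate, intersected with $D$, has a semilinear Parikh image. Negation preserves this property, because the Parikh map is a bijection from $D$ to $\mathbb N^r$.

The negation-free rules of a layer form a context free grammar whose terminals are letters and predicates already evaluated. Since $D$ is closed under taking factors, we may restrict the languages of these predicates to $D$. Split each of them according to the first and last letters of its words. The resulting pieces have semilinear images. Whether a product of letters and words from these pieces lies in $D$ is a regular condition on the sequence of letters and pieces used.

Hence the language in question arises from a context free language by substituting languages with semilinear images. Replace each substituted language by a regular language with the same image, and apply Parikh's theorem. $\square$

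### 2.3. A fixed number of copies

For rational $\alpha\ge2$, let $P_\alpha$ be the set of words that have, for some $p\ge1$, period $p$ and length $\lceil\alpha p\rceil$. For an integer $k$, this is the set of non-empty $k$th powers. The next lemma is the folklore argument for squares.

**Lemma 4.** *The complement of $P_\alpha$ is a one-counter language. Hence $P_\alpha$ is definable.*

**Proof.** Let $\alpha=c/d$. Then $|w|=\lceil\alpha p\rceil$ iff $0\le d|w|-cp<d$. For $w\ne\varepsilon$, at most one $p$ satisfies this condition, and its existence depends only on $|w|$ modulo $c$. If it exists, then $w\notin P_\alpha$ iff $w$ has two different letters at distance $p$.

An automaton guesses two positions carrying different letters. It adds $d$ to its counter for every letter of $w$, and subtracts $c$ for every step between the two positions. The sign of the counter is kept in the state. It accepts if the final value lies in $\{0,\dots,d-1\}$. $\square$

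## 3. Primitive words

Every sufficiently high power is the product of a fourth power and a fifth power. Many primitive words are such products as well. Even two factorizations into high powers do not force a word to be a power, as the primitive word
$$a^n\cdot(ba^n)^n=(a^nb)^n\cdot a^n$$
shows. Our first theorem rests on the fact that three factorizations do.

**Lemma 5.** *Let $w=x_1y_1=x_2y_2=x_3y_3$ with $|x_1|<|x_2|<|x_3|$, where all six factors have exponent at least 4. Suppose that any two of the numbers $\exp(x_i)$ are equal or differ by at least 2, and that the same holds for the numbers $\exp(y_i)$. Then*
$$\exp(w)=\exp(x_2)+\exp(y_2).$$

**Proof.** Let $i\in\{1,2\}$ and write $x_{i+1}=x_if$ and $y_i=fy_{i+1}$. Put $p=\operatorname{per}(x_{i+1})$ and $p'=\operatorname{per}(y_i)$. We claim that $|f|\ge2p$.

*Case 1:* $|x_i|<2p$. Then the claim follows from $|x_{i+1}|\ge4p$.

*Case 2:* $|x_i|\ge2p$. By Lemma 1, $\operatorname{per}(x_i)=p$. Hence $|f|/p=\exp(x_{i+1})-\exp(x_i)$. This number is positive, and therefore at least 2.

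By symmetry, $|f|\ge2p'$. Lemma 1 now gives $p=\operatorname{per}(f)=p'$. Two positions of $w$ at distance $p$ lie both in $x_{i+1}$ or both in $y_i$. Thus $p$ is a period of $w$. It is the least one, because $f$ is a factor of $w$.

Taking $i=1$ yields $\operatorname{per}(x_2)=\operatorname{per}(w)$, and taking $i=2$ yields $\operatorname{per}(y_2)=\operatorname{per}(w)$. $\square$

**Theorem 1.** *We have*
$$P=\bigcup_{k=2}^{80}P_k\ \cup\ \Bigl((P_4\setminus P_8)P_5\ \cap\ (P_8\setminus P_{16})P_5\ \cap\ P_{16}P_5\Bigr).$$
*Consequently, $Q$ is definable by a regular AEFS in which negation is nested three deep.*

**Proof.** First, let $w$ belong to all three products. The sets $P_4\setminus P_8$, $P_8\setminus P_{16}$ and $P_{16}$ are disjoint, so we obtain three different factorizations of $w$. The exponents of the left factors are multiples of 4, and those of the right factors are multiples of 5. By Lemma 5, $\exp(w)$ is an integer greater than 1. Hence $w\in P$.

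Conversely, let $w=z^n$ with $z$ primitive and $n>80$. For each residue $c$ modulo 4, there is an $m\in\{1,\dots,20\}$ with $m\equiv c\pmod 4$ and $4m\equiv n\pmod5$. Then $w=z^{4m}z^{n-4m}$ and $z^{n-4m}\in P_5$. Moreover, $z^{4m}\in P_k$ iff $k$ divides $4m$. The choices $c=1,2,0$ therefore give the three required factorizations.

By Lemma 4, there are regular EFSs whose predicates $\mathit{no}_k$ define $\Sigma^+\setminus P_k$. After adding the rules in Fig. 2, the predicate $\mathit{prim}$ defines $Q$. $\square$

> 1. $\mathit{pow}_k(x)\leftarrow\text{not }\mathit{no}_k(x)$.
> 2. $f_1(x)\leftarrow \mathit{no}_4(x)$.  $f_1(x)\leftarrow \mathit{pow}_8(x)$.  $g_1(x)\leftarrow\text{not }f_1(x)$.
> 3. $f_2(x)\leftarrow \mathit{no}_8(x)$.  $f_2(x)\leftarrow \mathit{pow}_{16}(x)$.  $g_2(x)\leftarrow\text{not }f_2(x)$.
> 4. $g_3(x)\leftarrow \mathit{pow}_{16}(x)$.
> 5. $c_i(xy)\leftarrow g_i(x),\mathit{pow}_5(y)$.  $c_i(x)\leftarrow \mathit{pow}_k(x)$.
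> 6. $d_i(x)\leftarrow\text{not }c_i(x)$.
> 7. $\mathit{prim}(x)\leftarrow d_i(x)$.
>
> **Fig. 2.** A regular AEFS for the primitive words ($2\le k\le80$, $1\le i\le3$).

The languages of Boolean grammars include the context free languages and are closed under Boolean operations and concatenation [12]. This gives the following corollary.

**Corollary 1.** *$Q$ belongs to the closure of the one-counter languages under Boolean operations and concatenation. In particular, $Q$ is generated by a Boolean grammar.*

So the conjecture of [3] cannot be proved by means of a property of context free languages that these operations preserve.

Next, we show that for exact powers the one-letter obstruction is the only one.

**Theorem 2.** *Let $E$ be a set of positive integers. Then $Q^{(E)}$ is definable iff $E$ is ultimately periodic.*

**Proof.** Since $a^n\in Q^{(E)}$ iff $n\in E$, necessity follows from Lemma 3.

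For sufficiency, let $L\subseteq Q$ and $F,F'\subseteq\{2,3,\dots\}$. The theorem of Lyndon and Schützenberger gives
$$P\cap L^{(F)}Q^{(F')}=L^{(F+F')}.\tag{1}$$
In particular, $P\cap PP=Q^{(\{4,5,\dots\})}$. Hence $Q^{(2)}=P_2\setminus PP$ and $Q^{(3)}=P_3\setminus PP$, and both sets are definable by Theorem 1. By (1) and induction, $Q^{(k)}=P\cap Q^{(2)}Q^{(k-2)}$ is definable for every $k\ge4$. Finally, for $k,d\ge2$, we have
$$Q^{(\{k+d,k+2d,\dots\})}=P\cap Q^{(k)}P_d .$$
Every ultimately periodic set is a finite union of singletons and such progressions. $\square$

## 4. Fractional powers and copying

The main results of this section are the following.

**Theorem 3.**
1. *Let $E\subseteq\{40,41,\dots\}$. Then $\{w\mid e(w)\in E\}$ is definable iff $E$ is ultimately periodic.*
2. *Let $\alpha\ge40$ be real. Then $\{w\mid\exp(w)\ge\alpha\}$ is definable iff $\alpha$ is rational.*

**Theorem 4.** *Let $L\subseteq Q$ be definable and let $E\subseteq\{40,41,\dots\}$ be ultimately periodic. Then $L^{(E)}$ is definable.*

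Both proofs face the same difficulty. A word with base $u$ may begin with high powers of arbitrarily many words much shorter than $u$. A rule that splits off a power cannot tell which of them it has found. We first locate positions at which the powers of the base can be told apart from the short ones. These allow us to estimate the exponent. We then make the estimate exact.

### 4.1. Anchors

**Definition 2.** Let $u$ be primitive.

1. $u$ is *marked* if, for some primitive $v$ shorter than $u$, the word $v^5$ is a prefix of a power of $u$.
2. A *satellite* of $u$ is a primitive word $v$ shorter than $u$ such that $v^8$ is a prefix or a suffix of a power of $u$.
3. Let $C_0=Q$ and let $C_1$ be the set of marked words. For $i\in\{0,1\}$, the word $u$ is an *$i$-anchor* if $u\in C_i$ and no satellite of $u$ belongs to $C_i$. An *anchor* is a 0-anchor or a 1-anchor.

The idea of moving to a position at which no short high power begins comes from the string matching algorithm of Galil and Seiferas [6]. Here we need control on both sides of the position, and short powers cannot be avoided on both sides at once. For instance, every conjugate of $a^{20}b$ has the satellite $a$. We therefore tolerate satellites, and use the mark to distinguish $u$ from them.

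**Lemma 6.** *Every primitive word has a conjugate that is an anchor.*

**Proof.** Call a primitive word *clean* if it has no marked satellite. For a primitive word $z$, let $Z$ be the two-sided infinite word $\cdots zzz\cdots$. Its positions are the gaps between letters. If the conjugate $u$ of $z$ starts at position $k$, then the prefixes and suffixes of powers of $u$ are the words that start and end at $k$, respectively.

We use the following observation.

> $(*)$ Let $t$ be primitive, and suppose that one occurrence of $t^2$ ends at $k$ and another starts at $k$. Suppose that a power $s^n$ starts (ends) at $k$. If $|s|=|t|$, then $s=t$. If $|s|<|t|$, then $s^n$ is a prefix (suffix) of $t^2$.

The last assertion holds because $s^n$ cannot contain $t^2$, by Lemma 1.

*Step 1: Every primitive $z$ has a clean, unmarked conjugate.*

We use induction on $|z|$. If no fifth power of a primitive word shorter than $z$ occurs in $Z$, then $z$ itself is clean and unmarked. Otherwise, let $v$ be a longest primitive word shorter than $z$ such that $v^5$ occurs in $Z$. Put $q=|v|$. By induction, $v$ has a clean, unmarked conjugate $t$.

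Extend an occurrence of $v^5$ to the right for as long as the period $q$ persists. The extension cannot contain $z^2$, so it stops at some position $m$. Choose a position $k$ with $m-3q<k\le m-2q$ at which $t$ starts. Then $t^2$ ends at $k$ and $t^2$ starts at $k$, but $t^3$ does not start at $k$. Let $u$ be the conjugate of $z$ that starts at $k$.

Every satellite of $u$ has length at most $q$. By $(*)$, it is $t$ or a satellite of $t$. Thus $u$ is clean. Suppose that $s^5$ starts at $k$, where $s$ is primitive and shorter than $u$. Then $|s|\le q$. By $(*)$, either $s=t$ or $t$ is marked, and both are impossible. Thus $u$ is unmarked.

*Step 2: Every primitive $z$ has a conjugate that is an anchor.*

If no eighth power of a primitive word shorter than $z$ occurs in $Z$, then $z$ has no satellite and is a 0-anchor. Otherwise, let $v$ be a longest primitive word shorter than $z$ such that $v^8$ occurs in $Z$. By Step 1, $v$ has a clean, unmarked conjugate $t$.

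An occurrence of $v^8$ contains $t^7$. Let $k$ be the position after the first two of these seven copies, and let $u$ be the conjugate of $z$ that starts at $k$. As before, every satellite of $u$ is $t$ or a satellite of $t$, so $u$ is clean. Since $t^5$ starts at $k$, the word $u$ is marked. Hence $u$ is a 1-anchor. $\square$

### 4.2. Estimating the exponent

Periodicity can be checked for words that start or end with an anchor.

**Lemma 7.** *For every $n\ge10$, there are definable languages $R_n$ and $S_n$ with the following properties.*
1. *Every $y\in R_n\cup S_n$ satisfies $e(y)=n$.*
2. *Let $u$ be an anchor and let $\lfloor|y|/|u|\rfloor=n$. If $y$ is a prefix of a power of $u$, then $y\in R_n$. If $y$ is a suffix of a power of $u$, then $y\in S_n$.*

**Proof.** First, we show that $C_i^{(m)}$ is definable for all $m\ge5$. For $i=0$, this follows from Theorem 2. For $i=1$, let $u$ be primitive. The word $u^m$ has the prefix $u^5$. By Lemma 1, it has no prefix $v^5$ with $v$ primitive and longer than $u$. So $u$ is marked iff $u^m$ has two different prefixes in $Q^{(5)}$. That is,
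$$C_1^{(m)}=Q^{(m)}\cap\bigl(Q^{(5)}\cap Q^{(5)}\Sigma^+\bigr)\Sigma^* .$$

Now fix $i$, write $C=C_i$, and put
$$A=C^{(10)}\Sigma^*,\qquad B=\Sigma^*\setminus C^{(8)}\Sigma^*,\qquad R=\Sigma^*\setminus\bigl((A\setminus BP_2)\Sigma^*\bigr).$$
Thus a word lies in $R$ iff each of its prefixes that belongs to $A$ also belongs to $BP_2$. Let
$$R_{n,i}=\bigl(R\cap C^{(n)}\Sigma^*\bigr)\setminus C^{(n+1)}\Sigma^*,$$
and let $R_n=R_{n,0}\cup R_{n,1}$. This language is definable.

To verify (1), let $y\in R_{n,i}$. Then $y$ has a prefix $u^n$ with $u\in C$. Suppose that $|u|$ is not a period of $y$, and let $y'$ be the shortest prefix of $y$ without this period. As $y'$ starts with $u^{10}$, we have $y'=xtt$ with $x\in B$. The word $u^8$ is not a prefix of $x$. Hence $|x|<8|u|$, and so $|t|>|u|$.

Let $f$ be $tt$ without its last letter. Then $f$ has the periods $|t|$ and $|u|$, and $|f|\ge|t|+|u|$. Thus $f$ has period $\gcd(|t|,|u|)$. The last letter of $y'$ equals the letter $|t|$ places before it. This in turn equals the letter $|u|$ places before the last one, since both lie in $f$ at distance $|t|-|u|$. So $y'$ has period $|u|$, a contradiction.

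Therefore $y$ is a prefix of a power of $u$. It starts with $u^n$ but not with $u^{n+1}$, and Lemma 1 gives $e(y)=n$.

To verify (2), let $u$ be an $i$-anchor. Suppose that $v\in C$ and that $v^8$ is a prefix of a power of $u$. Then $v$ is not shorter than $u$, by the definition of an anchor, and not longer, by Lemma 1. Hence $v=u$. For $m\ge8$, a prefix of a power of $u$ therefore lies in $C^{(m)}\Sigma^*$ iff its length is at least $m|u|$.

It remains to check that $y\in R$. Let $y'\in A$ be a prefix of $y$, and let $x$ be its prefix of length $|y'|\bmod 2|u|$. Then $x\in B$, and the rest of $y'$ is a non-empty square, as required.

The language $S_n$ is obtained by exchanging prefixes and suffixes in the definitions of $A$, $B$, $R$ and $R_{n,i}$, with $P_2B$ in place of $BP_2$. The sets $C^{(m)}$ stay the same. The proofs of (1) and (2) carry over, since the definition of a satellite covers both sides. $\square$

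Every word of large exponent can be cut at an anchor. Lemma 5 lets us check that the two parts fit together.

**Lemma 8.** *For all integers $27\le m\le n$, there is a definable language $N[m,n]\subseteq\Sigma^+$ such that*
$$m\le e(w)\le n\ \Longrightarrow\ w\in N[m,n]\ \Longrightarrow\ m-1\le e(w)\le n+1 .$$

**Proof.** For $s\ge26$, let
$$N_s=S_{10}R_{s-10}\ \cap\ S_{13}R_{s-13}\ \cap\ S_{16}R_{s-16}.$$
Let $w\in N_s$. By Lemma 7(1), the exponents of the three left factors differ pairwise by more than 2, and so do those of the right factors. By Lemma 5, one of the three factorizations $w=xy$ satisfies $\exp(w)=\exp(x)+\exp(y)$. Since $e(x)+e(y)=s$, we obtain $e(w)\in\{s,s+1\}$.

Conversely, let $e(w)\ge27$ and $q=\operatorname{per}(w)$. By Lemma 6, the base of $w$ has a conjugate $u$ that is an anchor. Write $w=xy$, where $10q\le|x|<11q$ and $y$ starts with $u$. Then $x$ is a suffix and $y$ is a prefix of a power of $u$. Put $s=10+\lfloor|y|/q\rfloor$. Then $s\in\{e(w)-1,e(w)\}$, so $s\ge26$. Apply Lemma 7(2) to this cut and to the cuts $3q$ and $6q$ letters further right. This gives $w\in N_s$.

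Hence $N[m,n]=N_{m-1}\cup\dots\cup N_n$ has the required properties. $\square$

### 4.3. Removing an exact number of periods

We now remove a prefix in $P_\alpha$ from a word and test the remainder. If the removed prefix is a short power, the remainder still has an exponent close to $\alpha$, and Lemma 8 lets us reject it. However, the correct remainder may happen to have such an exponent too. We therefore run the test twice, the second time after removing eight periods. The correct remainder is the same in both runs, while the two ranges of rejected exponents are disjoint.

**Lemma 9.** *Let $\alpha\ge38$ be rational, let $j=\lfloor\alpha\rfloor$, and let $L\subseteq\Sigma^*$ be definable. Let $W(\alpha,L)$ be the set of all $w\in N[j,j+1]$ such that $\exp(w)\ge\alpha$ and deleting the first $\lceil\alpha\operatorname{per}(w)\rceil$ letters of $w$ leaves a word in $L$. Then $W(\alpha,L)$ is definable.*

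**Proof.** For rational $\beta\ge30$ and $h=\lfloor\beta\rfloor$, let
$$T_\beta=P_\beta\,\bigl(L\setminus N[h-3,h+2]\bigr).$$

*Claim.* Let $h-1\le e(y)\le h+2$ and $q=\operatorname{per}(y)$. Then $y\in T_\beta$ iff $|y|\ge\lceil\beta q\rceil$ and deleting the first $\lceil\beta q\rceil$ letters of $y$ leaves a word in $L\setminus N[h-3,h+2]$.

The condition is clearly sufficient. For necessity, let $y=xr$, where $x$ has period $p$ and length $\lceil\beta p\rceil$, and $r\in L\setminus N[h-3,h+2]$. If $|x|<2q$, then $|r|>(h-3)q$. By Lemma 1, this gives $h-3\le e(r)\le h+2$, contradicting $r\notin N[h-3,h+2]$. Hence $|x|\ge2q$. By Lemma 1, $\operatorname{per}(x)=q$ and $q$ divides $p$. Since $|x|<(h+3)q<2\beta q$, we obtain $p=q$. This proves the claim.

We now show that
$$W(\alpha,L)=N[j,j+1]\ \cap\ \Bigl(T_\alpha\ \cup\ Q^{(8)}\bigl(T_{\alpha-8}\cap N[j-9,j-6]\bigr)\Bigr).\tag{2}$$

Let $w\in N[j,j+1]$ and $q=\operatorname{per}(w)$. Then $j-1\le e(w)\le j+2$. Write $w=xy$ with $|x|=8q$. We have $x\in Q^{(8)}$, $\operatorname{per}(y)=q$ and $j-9\le e(y)\le j-6$. In particular, $y\in N[j-9,j-6]$.

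This is the only factorization of $w$ in $Q^{(8)}N[j-9,j-6]$. Indeed, a left factor shorter than $2q$ leaves a word $y'$ with $e(y')\ge j-3$, which is not in $N[j-9,j-6]$. Any other left factor in $Q^{(8)}$ has least period $q$, and therefore length $8q$.

So $w$ lies in the right-hand side of (2) iff $w\in T_\alpha$ or $y\in T_{\alpha-8}$. The claim applies to $w$ with $\beta=\alpha$, and to $y$ with $\beta=\alpha-8$. In both cases the length condition says that $\exp(w)\ge\alpha$, and the same word $r$ remains after the deletion. Hence $w$ lies in the right-hand side of (2) iff $\exp(w)\ge\alpha$, $r\in L$, and
$$r\notin N[j-3,j+2]\cap N[j-11,j-6].$$
The last condition always holds. A word $r$ in the first set has $e(r)\ge j-4$, and one in the second has $e(r)\le j-5$. This proves (2). $\square$

**Proof of Theorem 3.** First, we show (1). Necessity follows from Lemma 3, since $e(a^n)=n$.

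For sufficiency, let $j\ge38$. The set $W(j,\Sigma^*)$ contains all words with $e(w)\in\{j,j+1\}$, and only words with $j\le e(w)\le j+2$. Therefore
$$G_j=\{w\mid e(w)=j\}=W(j,\Sigma^*)\setminus W(j+1,\Sigma^*)$$
is definable.

It remains to treat progressions $F=\{n,n+d,n+2d,\dots\}$, where we may assume that $n\ge48$ and that 3 divides $d$. We claim that
$$\{w\mid e(w)\in F\}=\bigcap_{j\in\{38,41,44\}}G_j\,Q^{(F-j)} .$$
If $e(w)\in F$, then cutting off the last $(e(w)-j)\operatorname{per}(w)$ letters gives the required factorizations. Conversely, let $w$ lie in all three products. The exponents of the left factors differ pairwise by more than 2. Those of the right factors are at least 4 and congruent modulo 3. By Lemma 5, $e(w)\in j+(F-j)=F$ for one of the three values of $j$. This proves the claim, and (1) follows by Theorem 2.

Second, we show (2). Let $j=\lfloor\alpha\rfloor$. If $\alpha$ is rational, then
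$$\{w\mid\exp(w)\ge\alpha\}=W(\alpha,\Sigma^*)\cup\{w\mid e(w)\ge j+1\}$$
is definable.

Conversely, suppose that this set is definable, and put $\theta=\alpha-j$. For $m\le n$, the word $(a^nb)^ja^m$ has exponent $j+m/(n+1)$. By Lemma 3, the set
$$\{(n,m)\mid\theta(n+1)\le m\le n\}$$
is semilinear. The infimum of $m/(n+1)$ over this set is $\theta$. Over a linear subset with base vector $(n_0,m_0)$ and non-zero period vectors $(n_i,m_i)$, the infimum is the least of the numbers $m_0/(n_0+1)$ and $m_i/n_i$. Hence $\theta$ is rational. $\square$

**Proof of Theorem 4.** Let $k\ge39$ and let $u$ be primitive. Then $u^k\in N[k-1,k]$, and deleting the first $(k-1)\operatorname{per}(u^k)$ letters of $u^k$ leaves $u$. Hence
$$L^{(k)}=Q^{(k)}\cap W(k-1,L)$$
is definable. Let $F=\{n-39\mid n\in E,\ n\ge41\}$. By identity (1) and Theorem 2, the language $L^{(39+F)}=P\cap L^{(39)}Q^{(F)}$ is definable. If $40\in E$, we add $L^{(40)}$. $\square$

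**Corollary 2.** *For every $k\ge40$, the pattern language $\{(xy)^kx\mid x,y\in\Sigma^+\}$ is definable.*

**Proof.** A word $w$ belongs to this language iff it has a period $p$ with $kp<|w|<(k+1)p$. By Lemma 1, this means that $\exp(w)$ lies in the union $U$ of the open intervals $(km,(k+1)m)$, $m\ge1$. The set $U$ contains all reals greater than $k(k+1)$.

Let $E$ be the cofinite set of positive integers $n$ with $(n,n+1)\subseteq U$, and let $F$ be the finite set of integers $n\ge2$ outside $U$. The language equals $\{w\mid e(w)\in E\}\setminus Q^{(F)}$. Now apply Theorems 2 and 3. $\square$

### 4.4. Limitations

Two known arguments show that negation does not replace every use of repeated variables. The first comes from the study of powers of one-letter languages (cf. [2]). The second is a clique reduction of the kind used for pattern languages in [16].

**Theorem 5.**
1. *Theorem 4 fails without the assumption $L\subseteq Q$, even for regular $L$.*
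2. *If the exponential time hypothesis holds, then some pattern language over five letters is not definable.*

**Proof.** For (1), let $L=\{a^3,a^5,a^7,\dots\}$ and $E=\{40,41,\dots\}$. For $i\ge6$ and $d\ge1$, the language $L^{(E)}$ contains a word of length $2^i(1+2d)$, but none of length $2^i$. So its set of lengths has no ultimate period $d$, and Lemma 3 applies.

For (2), note that every definable language is decidable in cubic time: run the usual tabular parsing algorithm on all factors of the input, one layer at a time.

Fix $k\ge2$, and let a simple graph with $n$ vertices be given, named by non-empty binary words. Let $h$ be the product of the words $\mathtt Av\mathtt A$ over all vertices $v$. Let $g$ be the product of the words $\mathtt Bv\mathtt Cv'\mathtt B$ over all ordered pairs of adjacent vertices. Consider the word and the pattern
$$0\,(h0)^k(g0)^{k(k-1)/2},\qquad z\prod_{i\le k}(\mathtt Ax_i\mathtt Az_i)\prod_{i<j\le k}(\mathtt Bx_i\mathtt Cx_j\mathtt Bz_{ij}).$$
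In any match, each $x_i$ occurs both before an $\mathtt A$ and after a $\mathtt B$, so its value is a binary word. Hence the word matches the pattern iff the graph has a clique of size $k$.

If all these pattern languages were definable, then $k$-cliques could be detected in time $O(n^7)$ for every fixed $k$. Now split the $m$ vertices of a graph into $k$ groups and list the proper 3-colourings of each group. This reduces 3-colourability to finding a $k$-clique among at most $k\,3^{\lceil m/k\rceil}$ vertices. Thus 3-colourability would be decidable in time $O(2^{\delta m})$ for every $\delta>0$. By [8], this contradicts the exponential time hypothesis. $\square$

## 5. Conclusions

A regular AEFS cannot repeat a variable, but negation allows it to recognize repetitions even when the number of copies is unknown. It defines the primitive words, and it defines their powers for exactly the ultimately periodic sets of exponents. From exponent 40 on, it also handles incomplete copies and arbitrary definable tests on a primitive base.

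Apart from any recursion in the given language $L$, our constructions use recursion only for the one-counter languages of Lemma 4. Everything else is done by Boolean operations and concatenation.

The constant 40 comes from the proofs, and we have not tried to minimize it. We do not know whether Theorems 3 and 4 hold for all exponents from 2 on. We also do not know whether the language of the pattern $xyx$ is definable, or how to prove Theorem 5(2) without a complexity assumption. Finally, Theorem 1 shows that negation depth three suffices for the primitive words. The conjecture of [3], which we do not settle, says that depth zero does not.
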